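\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ob}{^{\otimes b}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\TV}{d_{TV}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\TLap}{TLap}

\title{Near-Optimal Learning of Mixtures of Gaussians\\ with Person-Level Privacy}
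\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider density estimation for mixtures of $k$ arbitrary $d$-dimensional Gaussians when each person contributes $m$ samples and $(\eps,\delta)$-differential privacy must protect all $m$ of them. We show that
\[
\frac{kd^2}{m\alpha^2}+\frac{kd^2}{\sqrt m\,\alpha\eps}+\frac{k\log(1/\delta)}{m\alpha\eps}+\frac{\log(1/\delta)}{\eps}
\]
persons are necessary and sufficient for total variation error $\alpha$, up to logarithmic factors in the first two terms and constant factors in the last two. The learner is proper and agnostic, with approximation factor $3$. This strengthens the main theorem of Ashtiani, Majid and Narayanan~\cite{AMN24}, which protects single samples, assumes an exact mixture, and has additional terms of order $k^{1.5}d^{1.75}$ and $k^2d$. We also determine the number of persons needed in Hellinger distance, up to logarithmic factors; this bound is new even for $m=1$. The main ingredients are a one-sided minimum-distance score from which poorly supported components can be pruned, and a mechanism that turns average stability under deletions into worst-case privacy at a cost additive in $\log(1/\delta)$.
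\end{abstract}

\section{Introduction}

\textbf{Gaussian Mixture Models} (GMMs) are a standard description of data drawn from a heterogeneous population. In \emph{density estimation}, the learner must approximate the mixture as a distribution, and no separation or boundedness of the components is assumed. For $k$ components in $d$ dimensions and total variation error $\alpha$, this takes $\widetilde\Theta(kd^2/\alpha^2)$ samples~\cite{ABH20}.

A sequence of papers has asked how many more samples are needed under \emph{differential privacy} (DP)~\cite{AAL21,AAL24a,AAL24b,AMN24}. Each of them protects a single sample. A patient or a device, however, usually contributes many samples, and privacy should cover the whole contribution. One can keep one sample per person and discard the rest, but then the extra data is of no use. We ask how many persons are needed when each of them holds $m$ samples.

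We first fix the model. A \emph{$k$-GMM} is a distribution $\sum_{i=1}^k w_i\cN(\mu_i,\Sigma_i)$ on $\BR^d$ with nonnegative weights summing to $1$ and positive definite covariances. We use the same symbol for a measure and its density. The total variation and Hellinger distances are given by $\TV(P,Q)=\frac12\int|P-Q|$ and $H(P,Q)^2=\frac12\int(\sqrt P-\sqrt Q)^2$.

\begin{defn}[Person-level DP~\cite{DMNS06,DKM06,LSY20}]
A dataset is a tuple $\bX=(X_1,\dots,X_n)$, where $X_i$ consists of the $m$ samples of person $i$. Two datasets are \emph{neighbors} if they differ in at most one $X_i$. An algorithm $\cM$ is $(\eps,\delta)$-DP if $\BP[\cM(\bX)\in O]\le e^\eps\,\BP[\cM(\bX')\in O]+\delta$ for all neighbors $\bX,\bX'$ and all measurable $O$.
\end{defn}

The case $m=1$, called \emph{item-level} DP, is the notion used in~\cite{AMN24}. Privacy is required for all datasets, while accuracy is required for i.i.d.\ data.

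\begin{defn}[Agnostically learning GMMs]
An algorithm \emph{$c$-agnostically learns $k$-GMMs to accuracy $\alpha$} in a distance $\mathrm{dist}$ if the following holds for every distribution $P$ on $\BR^d$. When all $nm$ samples are drawn i.i.d.\ from $P$, with probability at least $2/3$ it outputs a $k$-GMM $\hat f$ with
\[
\mathrm{dist}(P,\hat f)\le c\cdot\inf_{f\text{ a $k$-GMM}}\mathrm{dist}(P,f)+\alpha .
\]
\end{defn}

In the \emph{realizable} case, where $P$ is itself a $k$-GMM, the error is at most $\alpha$.

\subsection{Results}

The main theorem of Ashtiani, Majid and Narayanan~\cite[Theorem 1.4]{AMN24} concerns $m=1$ and the realizable case. It shows that total variation error $\alpha$ can be achieved with
\begin{equation}\label{eq:amn}
\tO\left(\frac{kd^2}{\alpha^2}+\frac{kd^2+d^{1.75}k^{1.5}\log^{0.5}(1/\delta)+k^{1.5}\log^{1.5}(1/\delta)}{\alpha\eps}+\frac{k^2d}{\alpha}\right)
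\end{equation}
samples. Our main theorem holds for every $m$ and every data distribution.

\begin{theorem}\label{thm:main}
Let $k,d,m\ge1$, $\alpha,\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is a person-level $(\eps,\delta)$-DP algorithm that $3$-agnostically learns $k$-GMMs in $\BR^d$ to accuracy $\alpha$ in total variation distance from
\[
n=\tO\left(\frac{kd^2}{m\alpha^2}+\frac{kd^2}{\sqrt m\,\alpha\eps}\right)+O\left(\frac{k\log(1/\delta)}{m\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right)
\]
persons. The factor hidden by $\tO$ is $O(\log^{3/2}\frac{2kdm}{\alpha\eps})$, and does not depend on $\delta$.
\end{theorem}

Theorem~\ref{thm:records} gives the dependence on the failure probability. At $m=1$, Theorem~\ref{thm:main} makes every term of~\eqref{eq:amn} linear in $k$. For larger $m$, it shows that the stronger privacy guarantee can be free: if $m\le(\eps/\alpha)^2$ and $\log(1/\delta)\le d^2$, the total number of samples is the non-private $\tO(kd^2/\alpha^2)$.

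To our knowledge, the best earlier bound for general $m$ comes from inserting~\eqref{eq:amn} into the reduction of Ghazi et al.~\cite[Theorem 10]{GKK23}. That reduction multiplies the middle term of~\eqref{eq:amn} by about $\log^{1.5}(1/\delta)/(\eps\sqrt m)$. Even an optimal item-level learner would, by this route, give the privacy terms
\[
\frac{kd^2\log^{1.5}(1/\delta)}{\sqrt m\,\alpha\eps^2}+\frac{k\log^{2.5}(1/\delta)}{\sqrt m\,\alpha\eps^2}.
\]
Theorem~\ref{thm:main} saves a factor $\log^{1.5}(1/\delta)/\eps$ in both, and a further factor $\sqrt m$ in the second.

Our next result is for Hellinger distance.

\begin{theorem}\label{thm:hellinger}
Let $k,d,m\ge1$, $h,\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is a person-level $(\eps,\delta)$-DP algorithm that $72$-agnostically learns $k$-GMMs in $\BR^d$ to accuracy $h$ in Hellinger distance from
\[
n=\tO\left(\frac{kd^2+k\log(1/\delta)}{mh^2\eps}+\frac{kd^2}{\sqrt m\,h\eps}+\frac{\log(1/\delta)}{\eps}\right)
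\]
persons, where $\tO$ hides factors polylogarithmic in $\frac{2kdm}{h\eps}$.
\end{theorem}

This does not follow from a total variation bound through $H^2\le\TV$, which would give a term $kd^2/(mh^4)$. Like the algorithm of~\cite{AMN24}, our algorithms are computationally inefficient.

Finally, every term in both theorems is necessary. The lower bounds lose no logarithmic factors, and they apply to realizable learners that may output any distribution.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for $k\ge2$, $d,m\ge1$, $\alpha,h\in(0,c)$, $\eps\in(0,1)$ and $0<\delta\le\eps^2/(16kd^2)$. A person-level $(\eps,\delta)$-DP algorithm that learns every $k$-GMM in $\BR^d$ with probability $2/3$ needs
\[
n=\Omega\left(\frac{kd^2}{m\alpha^2}+\frac{kd^2}{\sqrt m\,\alpha\eps}+\frac{k\log(1/\delta)}{m\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right)
\]
for total variation error $\alpha$, and
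\[
n=\Omega\left(\frac{kd^2+k\log(1/\delta)}{mh^2\eps}+\frac{kd^2}{\sqrt m\,h\eps}+\frac{\log(1/\delta)}{\eps}\right)
\]
for Hellinger error $h$.
\end{theorem}

\subsection{Related work}

For bounded parameters, GMMs can be learned by private hypothesis selection over a cover~\cite{BKSW19}. Locally small covers extend this method to a single unbounded Gaussian~\cite{BKSW19,AAK21}, but mixtures have no such covers~\cite{AAL21}. Unbounded mixtures were first learned privately in the axis-aligned case~\cite{AAL21}, and then in general~\cite{AAL24a}. The bound~\eqref{eq:amn} is the best published one that we know of. The same paper settles the item-level problem for $d=1$, and proves the $m=1$ total variation bound of Theorem~\ref{thm:lower} up to logarithmic factors.

In the agnostic setting, Afzali, Ashtiani and Liaw~\cite{AAL24b} obtain approximation factor $21$ with $\tO(k^2d^4\log(1/\delta)/(\alpha^2\eps))$ samples. Afzali et al.~\cite{AAB26} recently showed that every learnable class of distributions is privately learnable. Their agnostic reduction is quadratic in the non-private sample complexity, so it also gives $k^2d^4$ for GMMs.

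Person-level (or user-level) learning has been studied for discrete distributions, means and convex optimization~\cite{LSY20,LSA21,NME22}, and through general reductions~\cite{GKM21,BGH23,GKK23}. For distributions on $k$ symbols, Kamath et al.~\cite{KMM26} give a polynomial-time algorithm whose dependence on $\log(1/\delta)$ is additive, with an extra $\tO(k)$ persons. We know of no earlier work devoted to unrestricted GMMs in this model.

Our proofs use several existing ideas. The score is a variant of Yatracos' minimum-distance estimator~\cite{Yat85,DL01}, weighted as in the exponential mechanism~\cite{MT07}. Counting plausible Gaussians through small subsets of the data is sample compression~\cite{ABH20}, which was used for privacy in~\cite{AAL24a,AMN24}. Combining stability under deletions with propose-test-release~\cite{DL09} comes from~\cite{KL21,GKK23}. Proving such stability by concentration of the log-probability of each output comes from~\cite{CLN16,GKK23}. Making a function monotone by maximizing over subsets of the data is the monotonization of Linder et al.~\cite{LRSS25}, who build on~\cite{FDY22}. Studying Hellinger distance through product measures goes back to Le Cam~\cite{LC73}. The lower bounds use fingerprinting~\cite{BUV14,KMS22} in its score-attack form~\cite{CWZ23} and packing~\cite{KV18}, applied to separated mixtures like those in~\cite{AMN24}.

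\section{Technical overview and roadmap}

This section is informal and ignores logarithmic factors. Let $N=nm$ be the total number of samples, and put $\kappa\approx\alpha/k$.

\subsection{Reducing to stability under deletions}

We give each candidate mixture $y$ a weight $\omega(y)=e^{-\lambda\cdot\score(y)}$, and would like to sample proportionally to it. Accuracy requires $\lambda\approx kd^2/\alpha$. In the worst case one person changes the score by $1/n$, so the usual analysis of the exponential mechanism gains nothing from $m$. Moreover, there are infinitely many candidates, so the set of those with positive weight has to depend on the data.

One mechanism deals with both problems. From the weights obtained after deleting sets of persons, we build envelopes $F^0_\bX\ge F^1_\bX\ge\dots\ge F^T_\bX$, where $T\approx\log(1/\delta)/\eps$. They interlace on \emph{all} pairs of neighbors: $F^{t+1}_\bX\le e^{O(\eps)}F^t_{\bX'}$. This is enough to sample privately whenever $F^0_\bX$ and $F^T_\bX$ have comparable total mass, a condition that can be tested privately. The condition asks only that a constant share of the weight be stable. We never need stability to fail with probability as small as $\delta$, and so $\log(1/\delta)$ does not multiply $kd^2$.

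\subsection{Overview of Theorem~\ref{thm:main}}

\paragraph{Finitely many candidates.} A \emph{core} of a Gaussian is a large concentration ellipsoid with one thin slab removed. The \emph{depth} of the Gaussian is the smallest number of samples in any of its cores. A Gaussian of positive depth is crudely determined by $d+1$ samples. Hence only $e^{\tO(d^2)}$ members of a fixed infinite grid have positive depth, and we use only these as components.

\paragraph{Pruning.} A component of small depth can disappear when a few persons are deleted, so mixtures containing one must carry little weight. We allow mixtures of total mass below $1$, and let the score measure only the data that a mixture \emph{fails to cover}. Removing a component of depth less than $\kappa N$ then costs $O(\kappa)$: we cut its nearly empty core out of the test set. To make this legitimate, mixtures with more components face a larger class of tests. With a penalty of order $\kappa$ per component, the removal strictly improves the score. The argument is deterministic and never identifies the true components, which is why the learner is agnostic.

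\paragraph{Random assignment to persons.} The weights depend only on the pooled samples, and given the pool, the assignment of samples to persons is uniformly random. Deleting $t$ fixed persons thus deletes $tm$ random samples. We average the score over subsamples of a fixed size, so that this deletion has no bias. The log-weight then moves by about $\lambda\sqrt{tm}/N$.

\paragraph{Putting everything together.} Each term of Theorem~\ref{thm:main} comes from one requirement. Uniform convergence of the tests needs $N\gtrsim kd^2/\alpha^2$. Stability of the log-weights needs $\lambda/(n\sqrt m)\lesssim\eps$. Components of depth $\kappa N$ survive the deletion of any $T$ persons when $\kappa N\gtrsim T$ and $n\gtrsim T$.

\subsection{Overview of Theorem~\ref{thm:hellinger}}

Hellinger distance $h$ corresponds to constant total variation distance between $b$-fold products, for $b\approx1/h^2$. We therefore run the whole argument on \emph{records} of $b$ samples each. The number of records needed grows only logarithmically with $b$, and the choice $b=1$ gives Theorem~\ref{thm:main}.

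\subsection{Roadmap}

Appendix~\ref{sec:prelim} lists the known results we use. Appendix~\ref{sec:conversion} gives the private mechanism, and Appendix~\ref{sec:score} constructs the score. Theorems~\ref{thm:main} and~\ref{thm:hellinger} are proved in Appendix~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Appendix~\ref{sec:lower}.

\appendix

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $u_+=\max(u,0)$. A \emph{quadratic} is a real polynomial on $\BR^d$ of degree at most $2$. It has $\binom{d+2}{2}\le3d^2$ coefficients. Every class of sets below has a semialgebraic parametrization, so the suprema we take are universally measurable.

\subsection{Differential Privacy}

We use post-processing, basic composition, and parallel composition over disjoint sets of persons. We also use group privacy: if $\cM$ is $(\eps,\delta)$-DP and $\bX,\bX'$ differ in at most $t$ persons, then
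\begin{equation}\label{eq:group}
\BP[\cM(\bX)\in O]\le e^{\eps t}\big(\BP[\cM(\bX')\in O]+\delta/\eps\big).
\end{equation}

\begin{fact}[{\cite[Theorem 1]{GDGK20}}]\label{fact:tlap}
For $\eta>0$ and $\delta_0\in(0,1/2)$, let $\TLap(\eta,\delta_0)$ have density proportional to $e^{-\eta|x|}$ on $[-B,B]$, where $B=\frac1\eta\log(1+\frac{e^\eta-1}{2\delta_0})$. Adding this noise to a function that changes by at most $1$ between neighbors is $(\eta,\delta_0)$-DP.
\end{fact}

\subsection{Distance and Counting Bounds}

We use the standard relations
\begin{equation}\label{eq:hell}
H^2\le\TV\le\sqrt2\,H,\qquad 1-H(P\ob,Q\ob)^2=\big(1-H(P,Q)^2\big)^b .
\end{equation}

\begin{fact}[{\cite[Lemma D.1]{AMN24}}]\label{fact:net}
Let $G\ge1$, $\zeta\in(0,1]$, $\hat\mu\in\BR^d$ and $\hat\Sigma\succ0$. The Gaussians $\cN(\mu,\Sigma)$ with $\hat\Sigma/G\preceq\Sigma\preceq G\hat\Sigma$ and $\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|_2\le G$ can be covered by $O(G\sqrt d/\zeta)^{d(d+3)}$ total variation balls of radius $\zeta$.
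\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{DMR18}}]\label{fact:dmr}
For $\Sigma,\Sigma'\succ0$,
\[
\TV(\cN(\mu,\Sigma),\cN(\mu,\Sigma'))\ge\tfrac1{100}\min\big\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big\}.
\]
\end{fact}

\begin{fact}[\cite{War68,GJ95}]\label{fact:warren}
Let $u,v,\ell\ge1$. A list of $u$ real polynomials of degree at most $\ell$ in $v$ variables takes at most $(8e\ell u)^v$ sign vectors in $\{-,0,+\}^u$.
\end{fact}

A \emph{trace} of a class of sets on a sample is the intersection of the sample with a member of the class. We write $P_S$ for the empirical distribution of $S$.

\begin{fact}[VC inequality, see {\cite[Chapter 3]{DL01}}]\label{fact:vc}
Suppose $\cA$ has at most $\Pi$ traces on every sample of size $N_0$, and $S$ consists of $N_0$ i.i.d.\ draws from $\cD$. Then $\BE\sup_{A\in\cA}|P_S(A)-\cD(A)|\le2\sqrt{2\log(2\Pi)/N_0}$.
\end{fact}

\section{The Deletion-to-Privacy Conversion}\label{sec:conversion}

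This section does not involve Gaussians. Let $\cY$ be a countable set. For every dataset $\bX$, every $y\in\cY$ and every set $I\subseteq[n]$ of deleted persons, suppose we are given a weight $\omega_\bX(y,I)\ge0$. We call $\omega$ a \emph{weight system} if $\omega_\bX(\cdot,I)$ has finite support and depends on $\bX$ only through $(X_i)_{i\notin I}$.

Given $\eps,\delta\in(0,1)$ and $K\ge1$, set
\begin{equation}\label{eq:RT}
\eta=\frac\eps7,\qquad R=\left\lceil\frac2\eta\log\frac{4K}\delta\right\rceil,\qquad T=7R,
\end{equation}
and define, for integers $t\ge0$,
\[
U_\bX(y,I)=\max_{J\supseteq I}e^{-\eta|J|}\omega_\bX(y,J),\qquad
F^t_\bX(y)=\min_{|I|\le t}e^{2\eta|I|}U_\bX(y,I),\qquad
Z^t_\bX=\sum_{y}F^t_\bX(y).
\]
Both $F^t_\bX$ and $Z^t_\bX$ are finite and non-increasing in $t$.

\begin{lemma}[Interlacing]\label{lem:interlace}
For neighbors $\bX,\bX'$ and all $t\ge0$, we have $F^{t+1}_\bX\le e^{2\eta}F^t_{\bX'}$ pointwise.
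\end{lemma}

\begin{proof}
Suppose the datasets differ in person $i$. Let $I$ attain the minimum in $F^t_{\bX'}(y)$, and put $I'=I\cup\{i\}$. Every $J\supseteq I'$ contains $i$, so $U_\bX(y,I')=U_{\bX'}(y,I')\le U_{\bX'}(y,I)$. The claim follows from $|I'|\le|I|+1\le t+1$.
\end{proof}

\begin{theorem}\label{thm:conversion}
For every weight system there is an $(\eps,\delta)$-DP algorithm $\cM$, with outputs in $\cY\cup\{\perp\}$, that has the following property. If $Z^0_\bX<KZ^T_\bX$, then $\cM(\bX)\ne\perp$, and
\[
\BP[\cM(\bX)=y]\le F^0_\bX(y)/Z^T_\bX\qquad\text{for all }y\in\cY .
\]
\end{theorem}

\begin{proof}
Let $r(\bX)$ be the least $r\in\{0,\dots,R-1\}$ such that
\begin{equation}\label{eq:test}
Z^r_\bX<Ke^{4\eta r}Z^{T-r}_\bX,
\end{equation}
and let $r(\bX)=R$ if there is none. Put $G_\bX=\sum_{t=R}^{6R}e^{\eta t}F^t_\bX$, viewed as a measure on $\cY$. Let $[-B,B]$ be the support of $\TLap(\eta,\delta/2)$. Then $B\le\frac1\eta\log\frac2\delta$, so $2B\le R-2$.

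The algorithm \emph{accepts} if $r(\bX)+\TLap(\eta,\delta/2)\le B$. In that case it outputs a sample from $Q_\bX=G_\bX/G_\bX(\cY)$. Otherwise it outputs $\perp$.

\emph{Accuracy.} If $Z^0_\bX<KZ^T_\bX$, then $r(\bX)=0$ and the algorithm always accepts. The bound on $Q_\bX(y)$ holds because $F^t_\bX\le F^0_\bX$ and $Z^t_\bX\ge Z^T_\bX>0$ for $R\le t\le6R$.

\emph{Privacy of the test.} Let $\bX,\bX'$ be neighbors. If $r=r(\bX')\le R-2$, then Lemma~\ref{lem:interlace}, used once in each direction, gives
\[
Z^{r+1}_\bX\le e^{2\eta}Z^r_{\bX'}<Ke^{4\eta r+2\eta}Z^{T-r}_{\bX'}\le Ke^{4\eta(r+1)}Z^{T-r-1}_\bX .
\]
Thus $r(\bX)\le r(\bX')+1$, and this is trivial if $r(\bX')\ge R-1$. By Fact~\ref{fact:tlap}, the decision to accept is $(\eta,\delta/2)$-DP.

\emph{Privacy of the sample.} Acceptance is possible only if $r(\bX)\le2B\le R-2$. So either both neighbors are always rejected, and we are done, or both satisfy~\eqref{eq:test} for some $r\le R-1$. In the second case, monotonicity in $t$ gives $Z^R_\bX<Ke^{4\eta R}Z^{6R}_\bX$. Hence $G_\bX(\cY)\ge e^{6\eta R}Z^{6R}_\bX>0$, and
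\[
e^{\eta R}Z^R_\bX\le Ke^{-\eta R}G_\bX(\cY)\le\tfrac\delta4G_\bX(\cY).
\]
Applying Lemma~\ref{lem:interlace} to the terms with $t>R$ gives $G_\bX\le e^{\eta R}F^R_\bX+e^{3\eta}G_{\bX'}$. Therefore, for every $O\subseteq\cY$,
\begin{equation}\label{eq:G}
G_\bX(O)\le\tfrac\delta4G_\bX(\cY)+e^{3\eta}G_{\bX'}(O).
\end{equation}
The same holds with the datasets exchanged, and for $O=\cY$ it reads $(1-\frac\delta4)G_{\bX'}(\cY)\le e^{3\eta}G_\bX(\cY)$. Multiplying~\eqref{eq:G} by $(1-\frac\delta4)/G_\bX(\cY)$ now yields $(1-\frac\delta4)Q_\bX(O)\le\frac\delta4+e^{6\eta}Q_{\bX'}(O)$. So $Q_\bX(O)\le e^{6\eta}Q_{\bX'}(O)+\delta/2$, and symmetrically.

The output is a function of the decision and of an independent sample from $Q_\bX$. Basic composition, applied to this pair of neighbors, gives $(7\eta,\delta)$-DP.
\end{proof}

\section{Depth and the Score Function}\label{sec:score}

Fix integers $b\ge1$ and $N\ge2$. A \emph{record} is an element of $(\BR^d)^b$, and its $b$ entries are its \emph{points}. Collections of records are counted with multiplicity. Set
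\[
\kappa=\frac{\alpha}{11k},\qquad \xi=\frac{\kappa}{2b},\qquad \Lambda=\log\frac{2Nkdb}{\alpha}.
\]
Fix a maximal family $\cG$ of Gaussians on $\BR^d$ whose pairwise total variation distances exceed $\xi$. By maximality, every Gaussian is within $\xi$ of a member of $\cG$. The family is countable, since the Gaussians form a separable metric space.

\subsection{Cores and Depth}

\begin{defn}
A \emph{core} of $g=\cN(\mu,\Sigma)$ is a set
\[
\Gamma=\big\{x:\ (x-\mu)^\top\Sigma^{-1}(x-\mu)<d/\xi\ \text{ and }\ (v^\top x-r)^2>\xi^2\,v^\top\Sigma v\big\},
\]
where $v\in\BR^d\setminus\{0\}$ and $r\in\BR$. Let $\Gamma^*$ be the set of records with at least one point in $\Gamma$. The \emph{depth} of $g$ in a collection $S$ of records is the minimum, over the cores $\Gamma$ of $g$, of the number of records of $S$ in $\Gamma^*$. Let $\cL(S)$ be the set of $g\in\cG$ of positive depth in $S$.
\end{defn}

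Under $g$, the first condition fails with probability at most $\xi$ by Markov's inequality, and the second with probability at most $2\xi/\sqrt{2\pi}$. Hence
\begin{equation}\label{eq:core}
g(\Gamma^c)\le2\xi .
\end{equation}
Also, deleting records from $S$ can only shrink $\cL(S)$.

\begin{lemma}\label{lem:list}
Every collection $S$ of at most $N$ records has $|\cL(S)|\le e^{O(d^2\Lambda)}$.
\end{lemma}

\begin{proof}
Let $\cN(\mu,\Sigma)\in\cL(S)$, and let $V$ be the set of points of $S$ with $(x-\mu)^\top\Sigma^{-1}(x-\mu)<d/\xi$. Since $V$ meets every core, it does not lie in a hyperplane. Choose $x_0,\dots,x_d\in V$ to maximize $|\det E|$, where $E$ has columns $x_1-x_0,\dots,x_d-x_0$. Then $E$ is invertible. Put $\hat\Sigma=EE^\top$.

By Cramer's rule and maximality, every $x\in V$ equals $x_0+Ec$ with $\|c\|_\infty\le1$. For $v\ne0$, take $x\in V$ in the core with parameters $v$ and $r=v^\top x_0$. This gives
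\[
\xi^2\,v^\top\Sigma v<(v^\top Ec)^2\le d\cdot v^\top\hat\Sigma v .
\]
In the other direction, the definition of $V$ gives
\[
v^\top\hat\Sigma v=\sum_{i=1}^d\big(v^\top(x_i-x_0)\big)^2\le\frac{4d^2}\xi\,v^\top\Sigma v .
\]
The first display implies $\hat\Sigma^{-1}\preceq(d/\xi^2)\Sigma^{-1}$, so $\|\hat\Sigma^{-1/2}(\mu-x_0)\|_2^2\le d^2/\xi^3$.

Thus $\cN(\mu,\Sigma)$ lies in the set of Fact~\ref{fact:net} for $(x_0,\hat\Sigma)$ and $G=4d^2/\xi^2$. That set is covered by $e^{O(d^2\Lambda)}$ balls of radius $\xi/2$, each containing at most one member of $\cG$. There are at most $(Nb)^{d+1}$ choices of $x_0,\dots,x_d$.
\end{proof}

Accordingly, fix $M=e^{C_1d^2\Lambda}$, with a universal constant $C_1>0$ such that $k|\cL(S)|/\xi\le M$ whenever $|S|\le N$.

\subsection{Test Sets}

To keep the number of traces small, we replace Gaussian densities by powers of quadratics. Let $s=\lceil d^2/\xi\rceil$, and let $\Phi$ be the class of functions $\phi=\sum_{i=1}^k(p_i)_+^s$, where the $p_i$ are quadratics. For a record $z$, write $\phi\ob(z)=\prod_{j=1}^b\phi(z_j)$. Define
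\begin{align*}
\cA_0&=\big\{\{z:\phi\ob(z)>\psi\ob(z)\}:\ \phi,\psi\in\Phi\big\},\\
\cA_j&=\big\{A\setminus(\Gamma_1^*\cup\dots\cup\Gamma_i^*):\ A\in\cA_0,\ 0\le i\le j,\ \Gamma_1,\dots,\Gamma_i\text{ cores of Gaussians}\big\}.
\end{align*}

\begin{lemma}\label{lem:scheffe}
For any $k$-GMMs $f_1,f_2$, some $A\in\cA_0$ has $f_1\ob(A)-f_2\ob(A)\ge\TV(f_1\ob,f_2\ob)-\kappa$.
\end{lemma}

\begin{proof}
For $u\ge0$ we have
\[
0\le e^{-u}-(1-u/s)_+^s\le u^2e^{-u}/s .
\]
Indeed, for $u\le s$ the upper bound follows from $e^u(1-u/s)^s\ge(1-u^2/s^2)^s\ge1-u^2/s$, and for $u>s$ it is trivial. A Gaussian density is a constant times $e^{-u(x)}$, where $u(x)=\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu)$ has second moment $d(d+2)/4\le d^2$. Replace $e^{-u}$ by $(1-u/s)_+^s$ in every component, and absorb the constants into the quadratics. This gives $\phi_i\in\Phi$ with $0\le\phi_i\le f_i$ and $\int\phi_i\ge1-\xi$.

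Consequently $\phi_i\ob\le f_i\ob$ and $\int(f_i\ob-\phi_i\ob)\le b\xi=\kappa/2$. For $A=\{\phi_1\ob>\phi_2\ob\}$,
\[
f_1\ob(A)-f_2\ob(A)\ge\int(\phi_1\ob-\phi_2\ob)_+-\frac\kappa2\ge\int(f_1\ob-f_2\ob)_+-\kappa .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:traces}
On any collection of at most $N$ records, the sets $\Gamma^*$ have $e^{O(d^2\Lambda)}$ traces, and $\cA_k$ has $e^{O(kd^2\Lambda)}$ traces.
\end{lemma}

\begin{proof}
A core is the set on which two quadratics are both positive, and the value of a quadratic at a fixed point is linear in its coefficients. The first claim is Fact~\ref{fact:warren} for $2Nb$ linear forms in at most $6d^2$ variables.

A member of $\cA_k$ is described by $4k$ quadratics, where an unused core is described by zero polynomials. These have $v\le12kd^2$ coefficients in total. Their signs at all the points form one of at most $(32ekNb)^v$ vectors. Such a vector determines which records lie in each $\Gamma_i^*$, and which terms $(p_i)_+^s$ vanish at each point. Once it is fixed, $\phi\ob(z)-\psi\ob(z)$ is, for each record $z$, a fixed polynomial of degree at most $sb$ in the coefficients. These polynomials take at most $(8esbN)^v$ sign vectors. The product of the two counts is $e^{O(kd^2\Lambda)}$.
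\end{proof}

\subsection{The Score and Pruning}

A \emph{candidate} is a list $y=((w_1,g_1),\dots,(w_j,g_j))$, where $0\le j\le k$, each $g_i\in\cG$, each $w_i$ is a positive integer multiple of $\xi$, and $\sum_iw_i\le1$. Let $\cY$ be the countable set of candidates. Write $|y|=j$ and $f_y=\sum_iw_ig_i$. Note that $f_y$ may have mass less than $1$.

Let $N_0=\lfloor N/2\rfloor$. For a collection $S$ of at least $N_0$ records, define
\begin{equation}\label{eq:score}
\score(y,S)=3\kappa|y|+\BE_{S'}\Big[\sup_{A\in\cA_{|y|}}\big(P_{S'}(A)-f_y\ob(A)\big)\Big],
\end{equation}
where $S'$ is a uniformly random subcollection of $S$ of size $N_0$. If one record of $S$ is replaced, it belongs to $S'$ with probability $N_0/|S|$, and then changes the supremum by at most $1/N_0$. Thus
\begin{equation}\label{eq:sens}
\text{replacing one record changes $\score(y,S)$ by at most $1/|S|$.}
\end{equation}

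\begin{lemma}[Pruning]\label{lem:prune}
Let $|S|=N$. Suppose $y$ contains a pair $(w,g)$ such that $g$ has depth less than $\kappa N$ in $S$, and let $y'$ be $y$ with this pair removed. Then $\score(y',S)\le\score(y,S)-\kappa$.
\end{lemma}

\begin{proof}
Take a core $\Gamma$ of $g$ with $P_S(\Gamma^*)<\kappa$. For $A\in\cA_{|y|-1}$, put $A'=A\setminus\Gamma^*$. Then $A'\in\cA_{|y|}$ and $A'\subseteq(\Gamma^c)^b$. Since $f_{y'}\le f_y$ and both have mass at most $1$, \eqref{eq:core} gives
\[
f_y\ob(A')-f_{y'}\ob(A')\le f_y(\Gamma^c)^b-f_{y'}(\Gamma^c)^b\le b\,w\,g(\Gamma^c)\le\kappa .
\]
Hence, for every $S'$,
\[
P_{S'}(A)-f_{y'}\ob(A)\le P_{S'}(\Gamma^*)+P_{S'}(A')-f_{y'}\ob(A')\le P_{S'}(\Gamma^*)+\kappa+\big(P_{S'}(A')-f_y\ob(A')\big).
\]
Take the supremum over $A$ and average over $S'$, using $\BE_{S'}P_{S'}(\Gamma^*)=P_S(\Gamma^*)<\kappa$. In passing from $y$ to $y'$, the second term of~\eqref{eq:score} rises by at most $2\kappa$, while the first falls by $3\kappa$.
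\end{proof}

\section{The Upper Bounds}\label{sec:upper}

In this section each person holds $m$ records, and $N=nm$. Both upper bounds follow from the next theorem.

\begin{theorem}\label{thm:records}
There is a universal constant $C$ with the following property. Let $\alpha,\eps,\delta\in(0,1)$, $\beta\in(0,1/3]$ and $k,d,m,b\ge1$. Suppose that, with $\Lambda=\log(2nmkdb/\alpha)$,
\begin{equation}\label{eq:n}
n\ge C\left[\big(kd^2\Lambda+\log\tfrac1\beta\big)\left(\frac1{m\alpha^2}+\frac{\sqrt{\log(3n)}}{\sqrt m\,\alpha\eps}\right)+\left(1+\frac k{m\alpha}\right)\frac{\log\frac1{\beta\delta}}{\eps}\right].
\end{equation}
Then there is a person-level $(\eps,\delta)$-DP algorithm with the following guarantee. If the records are i.i.d.\ from any distribution $\cD$ on $(\BR^d)^b$, then with probability at least $1-\beta$ it outputs a $k$-GMM $\hat f$ with
\[
\TV(\cD,\hat f\ob)\le3\,\OPT+\alpha,\qquad\text{where }\OPT=\inf_{f\text{ a $k$-GMM}}\TV(\cD,f\ob).
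\]
\end{theorem}

\subsection{Algorithm}

Let $\beta_0=\beta/5$ and $K=17/\beta_0^2$, and take $\eta,T$ from~\eqref{eq:RT}. Then $T=O(\frac1\eps\log\frac1{\beta\delta})$, and~\eqref{eq:n} ensures $n\ge3T$. Set
\begin{equation}\label{eq:lambda}
\lambda=\frac{\log(2M)}{\kappa}+\frac{\log(16/\beta_0^3)}{k\kappa}=O\left(\frac{kd^2\Lambda+\log(1/\beta)}{\alpha}\right).
\end{equation}
Write $\bX_{-I}$ for the collection of records held by the persons outside $I$. A candidate is \emph{supported by} $S$ if all its Gaussians lie in $\cL(S)$. The algorithm is as follows.
\begin{enumerate}
\item Define
\[
\omega_\bX(y,I)=\begin{cases}\exp(-\lambda\cdot\score(y,\bX_{-I}))&\text{if $|I|\le n/2$ and $y$ is supported by $\bX_{-I}$,}\\0&\text{otherwise.}\end{cases}
\]
\item Run the algorithm of Theorem~\ref{thm:conversion} with these weights.
\item If it returns a nonempty candidate $y$, output $\hat f=f_y/f_y(\BR^d)$. Otherwise output the standard Gaussian.
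\end{enumerate}
By Lemma~\ref{lem:list}, $\omega$ is a weight system. The algorithm is therefore $(\eps,\delta)$-DP, and it remains to prove accuracy.

\subsection{Analysis}

We may generate the data by drawing a \emph{pool} $S$ of $N$ i.i.d.\ records from $\cD$, and then placing them in the $n\times m$ positions by an independent uniformly random permutation. The quantities
\[
\omega(y)=\omega_\bX(y,\emptyset),\qquad W=\sum_y\omega(y)
\]
depend only on the pool. We have $W>0$, since the empty candidate is supported. Call a candidate \emph{deep} if each of its Gaussians has depth at least $\kappa N$ in $S$. Deep candidates are supported by $S$.

The first two lemmas concern the pool alone.

\begin{lemma}\label{lem:deep}
For every pool, the deep candidates have total weight at least $W/2$.
\end{lemma}

\begin{proof}
Map each supported candidate $y$ that is not deep to the candidate $y'$ obtained by removing its first pair of depth less than $\kappa N$. Then $y'$ is supported, and $\omega(y)\le e^{-\lambda\kappa}\omega(y')$ by Lemma~\ref{lem:prune}. A preimage of $y'$ is specified by a position, a weight and a member of $\cL(S)$, so there are at most $M$ preimages. The candidates that are not deep thus have total weight at most $Me^{-\lambda\kappa}W\le W/2$.
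\end{proof}

Call $y$ \emph{bad} if the output $\hat f$ that Step 3 produces from $y$ has $\TV(\cD,\hat f\ob)>3\,\OPT+\alpha$.

\begin{lemma}\label{lem:bad}
With probability at least $1-\beta_0$ over the pool, the bad candidates have total weight at most $\beta_0^3W/16$.
\end{lemma}

\begin{proof}
Let $\Delta=\BE_{S'}\sup_{A\in\cA_k}|P_{S'}(A)-\cD(A)|$, with $S'$ as in~\eqref{eq:score}. By Fact~\ref{fact:vc} and Lemma~\ref{lem:traces}, $\BE\Delta=O(\sqrt{kd^2\Lambda/N})$. As in~\eqref{eq:sens}, replacing one record changes $\Delta$ by at most $1/N$. McDiarmid's inequality and~\eqref{eq:n} give $\Delta\le\alpha/11=k\kappa$ with probability at least $1-\beta_0$. Assume this event, and fix a $k$-GMM $f$ with $\rho:=\TV(\cD,f\ob)\le\OPT+\kappa$.

We first find a supported candidate of low score. Round the weights of $f$ down to multiples of $\xi$, drop the zero weights, and replace each Gaussian by a member of $\cG$ within distance $\xi$. Call the result $y_0$. The function $\nu=\min(f,f_{y_0})$ has mass at least $(1-k\xi)(1-\xi)\ge1-(k+1)\xi$. So for every $A$,
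\[
f_{y_0}\ob(A)\ge\nu\ob(A)\ge f\ob(A)-b(k+1)\xi\ge\cD(A)-\rho-k\kappa .
\]
Hence $\score(y_0,S)\le3k\kappa+\Delta+\rho+k\kappa\le\rho+5k\kappa$. Repeated use of Lemma~\ref{lem:prune} turns $y_0$ into a deep candidate without raising the score. Therefore $W\ge e^{-\lambda(\rho+5k\kappa)}$.

Next, suppose $\score(y,S)\le\rho+6k\kappa$. The corresponding output satisfies $\hat f\ge f_y$. So for every $A\in\cA_0\subseteq\cA_{|y|}$,
\[
f\ob(A)-\hat f\ob(A)\le\rho+\cD(A)-f_y\ob(A)\le\rho+\Delta+\score(y,S)\le2\rho+7k\kappa .
\]
By Lemma~\ref{lem:scheffe} and the triangle inequality, $\TV(\cD,\hat f\ob)\le3\rho+8k\kappa\le3\,\OPT+\alpha$. Thus $y$ is not bad.

Every bad candidate therefore has weight at most $e^{-\lambda k\kappa}W$. At most $\sum_{j=0}^kM^j\le(2M)^k$ candidates have positive weight, and $(2M)^ke^{-\lambda k\kappa}=\beta_0^3/16$ by~\eqref{eq:lambda}.
\end{proof}

In the next two lemmas the pool is fixed and arbitrary, and only the permutation is random. Define
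\[
\zeta_{y,I}=\lambda\big(\score(y,\bX_{-I})-\score(y,S)\big),\qquad V_y=\max_{|I|\le n/2}\exp\big(|\zeta_{y,I}|-\eta|I|\big).
\]
The choice $I=\emptyset$ shows that $V_y\ge1$.

\begin{lemma}\label{lem:stable}
Every candidate $y$ has $\BE V_y\le2$.
\end{lemma}

\begin{proof}
Fix $I$ with $|I|=t$, where $1\le t\le n/2$. Then $\bX_{-I}$ is a uniformly random subcollection of $S$ of size $N-tm\ge N/2$. A uniformly random subcollection of $\bX_{-I}$ of size $N_0$ is thus a uniformly random subcollection of $S$ of size $N_0$. It follows that $\BE\zeta_{y,I}=0$.

Reveal the $tm$ deleted records one at a time, and consider the Doob martingale of $\zeta_{y,I}$. Given the past, two choices $z,z'$ of the next record can be coupled by transposing $z$ and $z'$. The two retained collections are then equal or differ by one replacement. By~\eqref{eq:sens}, each increment lies, conditionally on the past, in an interval of length $2\lambda/N$. Hoeffding's lemma gives, for all real $u$,
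\[
\BE e^{u\zeta_{y,I}}\le e^{u^2t\sigma^2/2},\qquad\text{where }\sigma=\frac{\lambda}{n\sqrt m}.
\]
By~\eqref{eq:n} and~\eqref{eq:lambda}, $\eta^2/(2\sigma^2)\ge\log(3n)$. In particular $u=\eta/\sigma^2$ is at least $1$. There are at most $n^t$ sets $I$ of size $t$, so
\[
\BE V_y\le\BE V_y^u\le1+2\sum_{t\ge1}n^te^{u^2t\sigma^2/2-u\eta t}=1+2\sum_{t\ge1}n^te^{-t\eta^2/(2\sigma^2)}\le1+2\sum_{t\ge1}3^{-t}=2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:survive}
With probability at least $1-\beta_0$, every deep candidate is supported by $\bX_{-I}$ for every $I$ with $|I|\le T$.
\end{lemma}

\begin{proof}
If this fails, then some $\Gamma^*$ contains $\ell\ge\kappa N$ records of the pool, all of them held by some set of $T$ persons. By~\eqref{eq:n}, $n\ge3T$ and $\kappa N\ge4T$. For a fixed trace of size $\ell$, this event has probability at most
\[
\binom nT\left(\frac Tn\right)^\ell\le e^T\left(\frac Tn\right)^{\ell-T}\le e^{2T-\ell}\le e^{-\kappa N/2}.
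\]
By Lemma~\ref{lem:traces}, there are $e^{O(d^2\Lambda)}$ traces. Since $\kappa N=\alpha nm/(11k)$, condition~\eqref{eq:n} makes the union bound at most $\beta_0$.
\end{proof}

\subsection{Summary and Completion of Analysis}

We have shown that at least half the weight is on deep candidates, that deep candidates survive deletions, and that each score is stable in expectation. Together these give the hypothesis of Theorem~\ref{thm:conversion}.

\begin{proof}[Proof of Theorem~\ref{thm:records}]
Fix a pool satisfying Lemma~\ref{lem:bad}. By Lemma~\ref{lem:stable} and Markov's inequality, each of the bounds
\begin{equation}\label{eq:markov}
\sum_yV_y\,\omega(y)\le\frac{2W}{\beta_0},\qquad\qquad\sum_{y\text{ bad}}V_y\,\omega(y)\le\frac{\beta_0^2W}{8}
\end{equation}
fails with probability at most $\beta_0$. Assume both, together with the event of Lemma~\ref{lem:survive}.

A candidate supported by $\bX_{-J}$ is supported by $S$. Hence, for all $y$,
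\[
F^0_\bX(y)=\max_Je^{-\eta|J|}\omega_\bX(y,J)\le V_y\,\omega(y),
\]
and so $Z^0_\bX\le2W/\beta_0$. For deep $y$, take $J=I$ in the definition of $U_\bX$. By Lemma~\ref{lem:survive} and $T\le n/2$,
\[
F^T_\bX(y)\ge\min_{|I|\le T}e^{\eta|I|}\omega_\bX(y,I)\ge\omega(y)/V_y .
\]
The Cauchy--Schwarz inequality, Lemma~\ref{lem:deep} and~\eqref{eq:markov} now give
\[
Z^T_\bX\ge\sum_{y\text{ deep}}\frac{\omega(y)}{V_y}\ge\frac{\big(\sum_{y\text{ deep}}\omega(y)\big)^2}{\sum_yV_y\,\omega(y)}\ge\frac{\beta_0W}{8}.
\]
Thus $Z^0_\bX/Z^T_\bX\le16/\beta_0^2<K$. By Theorem~\ref{thm:conversion}, Step 2 returns a candidate, and this candidate is bad with probability at most $(\beta_0^2W/8)/(\beta_0W/8)=\beta_0$. The five failure probabilities sum to $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=1$, $\beta=1/3$ and $\cD=P$ in Theorem~\ref{thm:records}. It suffices that $n$ be at least $2C$ times each of the two summands in the bracket of~\eqref{eq:n}. The first of these conditions does not involve $\delta$, and solving it for $n$ gives the $\tO$ term. The second gives the $O$ term.
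\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
Let $\OPT_H=\inf_fH(P,f)$, where $f$ ranges over $k$-GMMs. We first give a private algorithm that has error at most $h$ whenever $\OPT_H\le h/12$.

Apply Theorem~\ref{thm:records} with $b=\lceil1/h^2\rceil\le2/h^2$, $\cD=P\ob$ and $\alpha=0.1$. By~\eqref{eq:hell}, every $f$ satisfies
\[
1-e^{-bH(P,f)^2}\le\TV(P\ob,f\ob)\le\sqrt{2b}\,H(P,f).
\]
The right inequality gives $\OPT\le1/6$, so the output has $\TV(P\ob,\hat f\ob)\le0.6$. The left one then gives $bH(P,\hat f)^2\le\log2.5<1$, so $H(P,\hat f)\le h$.

We form the records as follows. If $m\ge b$, each person's samples are split into $\lfloor m/b\rfloor\ge mh^2/4$ records. Substituting this number for $m$ in~\eqref{eq:n} gives the stated bound. If $m<b$, we merge fixed groups of $\lceil b/m\rceil\le4/(mh^2)$ persons, and treat each group as one person with one record. Then $\tO((kd^2+k\log(1/\delta))/\eps)$ groups suffice, which is again within the stated bound. In both cases neighbors are mapped to neighbors, so privacy is preserved.

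To remove the assumption on $\OPT_H$, we use the standard comparison of scales (Lepski's method). Let $h_j=2^jh/3$, and let $J$ be least with $h_J\ge1$. For each $0\le j<J$, run the algorithm above on a fresh set of persons, with accuracy $h_j$ and $\beta=1/(3J)$, to obtain $\hat f_j$. Let $\hat f_J$ be any $k$-GMM. Output $\hat f_j$ for the least $j$ such that $H(\hat f_j,\hat f_i)\le2h_i$ for all $i\ge j$. This is $(\eps,\delta)$-DP and costs only logarithmic factors.

Let $j^*\ge0$ be least with $h_{j^*}\ge\min(1,12\,\OPT_H)$. With probability at least $2/3$, we have $H(P,\hat f_i)\le h_i$ for all $i\ge j^*$. Then $j^*$ satisfies the selection rule, so the chosen index $j$ is at most $j^*$. Hence $H(P,\hat f_j)\le3h_{j^*}\le\max(h,72\,\OPT_H)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Let $\cF_k$ be the class of uniform mixtures of $k$ Gaussians with means in $\{te_1:t\ge0\}$ and covariances between $I/2$ and $2I$. An \emph{$\alpha$-learner for $\cF_k$} is a person-level $(\eps,\delta)$-DP algorithm that, on data from any $P\in\cF_k$, outputs a distribution within total variation distance $\alpha$ of $P$ with probability at least $0.6$. Throughout, $\eps\in(0,1)$, $0<\delta\le\eps^2/(16kd^2)$ and $c_0=10^{-7}$.

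We bound the cost of estimating the covariances, then the cost of locating the components, and finally the effect of giving the components small weights.

\begin{lemma}\label{lem:fingerprint}
For $k\ge1$ and $\alpha\le c_0$, an $\alpha$-learner for $\cF_k$ needs $n=\Omega\big(\frac{kd^2}{m\alpha^2}+\frac{kd^2}{\sqrt m\,\alpha\eps}\big)$.
\end{lemma}

\begin{proof}
Let $D=kd(d+1)/2$, so that $D\le kd^2\le2D$, and let $a=10^6\alpha\le0.1$. Read $\theta\in[-1,1]^D$ as the upper triangles $\theta_1,\dots,\theta_k$ of symmetric matrices $\Theta_1,\dots,\Theta_k$. For a large $L$, put
\[
P_\theta=\frac1k\sum_{j=1}^k\cN\Big(jLe_1,\ I+\frac ad\Theta_j\Big).
\]
Since $\|\Theta_j\|_F\le d$, we have $P_\theta\in\cF_k$.

\emph{Reduction to estimating $\theta$.} Note that $\|\theta_j-\theta_j'\|_2\le\|\Theta_j-\Theta_j'\|_F\le2d$. By Fact~\ref{fact:dmr}, the $j$-th components of $P_\theta$ and $P_{\theta'}$ are at distance at least $\frac a{200d}\|\theta_j-\theta'_j\|_2\ge\frac a{400d^2}\|\theta_j-\theta'_j\|_2^2$. Choose $L$ so that the $j$-th component always has mass at most $\alpha/2$ outside the slab $\{|x_1-jL|<L/2\}$. Integrating over these disjoint slabs gives
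\[
\TV(P_\theta,P_{\theta'})\ge\frac{a}{800D}\|\theta-\theta'\|_2^2-\alpha .
\]
Run the learner on a constant number of disjoint sets of persons, and select an output within $2\alpha$ of more than half of the outputs. This has error at most $3\alpha$ except with probability $1/320$. It changes $n$ by a constant factor, and we keep the name $n$. Let $\hat\theta\in[-1,1]^D$ minimize the distance from $P_{\hat\theta}$ to the selected output. On success $\TV(P_\theta,P_{\hat\theta})\le6\alpha$, so $\|\hat\theta-\theta\|_2^2\le5600D\alpha/a\le D/80$. In all cases $\|\hat\theta-\theta\|_2^2\le4D$. Hence $\hat\theta$ is an $(\eps,\delta)$-DP estimator with
\begin{equation}\label{eq:mse}
\BE_\theta\|\hat\theta-\theta\|_2^2\le D/40\qquad\text{for all }\theta .
\end{equation}

\emph{Fisher information.} Let $s_i=\nabla_\theta\log P_\theta^{\otimes m}(X_i)$. Given $\theta$, these vectors are independent with mean zero. The Fisher information of $\cN(\mu,\Sigma)$ in the covariance direction $E$ is $\frac12\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F^2$, which is at most $2\|E\|_F^2$ when $\Sigma\succeq I/2$. Revealing the component labels can only increase Fisher information, and $\|\Theta_j\|_F^2\le2\|\theta_j\|_2^2$. Therefore
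\begin{equation}\label{eq:fisher}
\BE_\theta[s_is_i^\top]\preceq\frac{4a^2m}{kd^2}I\preceq\frac{4a^2m}{D}I .
\end{equation}

\emph{Accuracy forces correlation.} Put $A_i=\langle\hat\theta-\theta,s_i\rangle$ and $\psi(\theta)=\BE_\theta\hat\theta$. Differentiating under the integral gives $\sum_i\BE_\theta A_i=\operatorname{div}\psi(\theta)$. Draw $\theta$ from the product density $p$ whose coordinates have density $\cos^2(\pi u/2)$ on $[-1,1]$. It vanishes on the boundary of the cube, and $\BE\|\nabla\log p\|_2^2=\pi^2D\le10D$. By integration by parts, Cauchy--Schwarz and~\eqref{eq:mse},
\begin{equation}\label{eq:corr}
\sum_i\BE A_i=D-\BE\langle\psi(\theta)-\theta,\nabla\log p(\theta)\rangle\ge D-\sqrt{D/40}\sqrt{10D}=D/2 .
\end{equation}
By~\eqref{eq:mse} and~\eqref{eq:fisher}, the left side is at most $\sqrt{D/40}\sqrt{4a^2mn}$. This proves $n=\Omega(D/(m\alpha^2))$.

\emph{Privacy limits correlation.} Fix $\theta$ and $i$, and write $A=A_i$. Let $\bX'$ be $\bX$ with $X_i$ replaced by an independent copy. Put $A'=\langle\hat\theta(\bX')-\theta,s_i\rangle$, where $s_i$ is still computed from $X_i$. By independence and~\eqref{eq:fisher}, $\BE A'=0$ and $\BE A'^2\le16a^2m$. Also $\BE A^2\le4D\,\BE\|s_i\|_2^2\le16Da^2m$.

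Privacy gives $\BP[A>u]\le e^\eps\BP[A'>u]+\delta$. Integrate this over $0\le u\le u_0=4aD\sqrt m/\eps$, and use Chebyshev's inequality for $u>u_0$. This yields $\BE A_+\le e^\eps\BE A'_++\tau$, where
\[
\tau=\delta u_0+16Da^2m/u_0\le8a\sqrt m\,\eps
\]
because $\delta\le\eps^2/D$. In the same way, $\BE(-A')_+\le e^\eps\BE(-A)_++\tau$. Since $\BE A'_+=\BE(-A')_+\le4a\sqrt m$,
\[
\BE A\le(e^\eps-e^{-\eps})\cdot4a\sqrt m+2\tau\le28a\sqrt m\,\eps .
\]
Together with~\eqref{eq:corr}, this proves $n=\Omega(D/(\sqrt m\,\alpha\eps))$.
\end{proof}

\begin{lemma}\label{lem:location}
For $k\ge1$, a $c_0$-learner for $\cF_k$ needs $n=\Omega\big(\max(1,\frac km)\frac{\log(1/\delta)}\eps\big)$.
\end{lemma}

\begin{proof}
Fix a large integer $J$. Draw $\ell_j$ uniformly from $\{(j-1)J+1,\dots,jJ\}$, independently for $j\in[k]$, and let $P=\frac1k\sum_j\cN(10\ell_je_1,I)$. The slabs $B_\ell=\{|x_1-10\ell|<5\}$ are disjoint, and $P(B_{\ell_j})\ge0.9/k$. Call a slab \emph{heavy} if the output gives it mass at least $1/(2k)$. At most $2k$ slabs are heavy. If the error is at most $0.1$, then at least $3k/4$ of the slabs $B_{\ell_j}$ are heavy. So there is a fixed $j$ for which $B_{\ell_j}$ is heavy with probability at least $0.6\cdot\frac34=0.45$.

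Form $\bX'$ by replacing every sample drawn from component $j$ with $0$. Then $\bX'$ is independent of $\ell_j$, so on input $\bX'$ the slab $B_{\ell_j}$ is heavy with probability at most $2k/J$. By Markov's inequality, $\bX$ and $\bX'$ differ in more than $t=5n\min(1,m/k)$ persons with probability at most $0.2$. By~\eqref{eq:group},
\[
0.25\le e^{\eps t}\big(2k/J+\delta/\eps\big).
\]
Letting $J\to\infty$ gives $e^{\eps t}\ge\eps/(4\delta)\ge\delta^{-1/2}$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:dilute}
Let $k\ge2$, and let $h$ be at most a small universal constant. A person-level $(\eps,\delta)$-DP algorithm that learns every $k$-GMM to Hellinger error $h$ with probability $2/3$ needs $n=\Omega\big(\frac{kd^2+k\log(1/\delta)}{mh^2\eps}\big)$.
\end{lemma}

\begin{proof}
Let $w=(10h/c_0)^2$, which is less than $1$ for small $h$. We construct an item-level $c_0$-learner for $\cF_{k-1}$ that uses $n'=\lfloor15nmw\rfloor$ samples.

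For $Q\in\cF_{k-1}$, let $P=(1-w)\cN(-Le_1,I)+wQ$ and $B=\{x_1>-L/2\}$. Choose $L$ so large that $\|P\mathbf 1_B/w-Q\|_1\le c_0/2$ for every $Q\in\cF_{k-1}$. In particular $P(B)\le2w$.

Given $n'$ samples from $Q$, fill each of the $nm$ positions independently. With probability $w$ use the next unused sample (or $0$ if none is left), and otherwise use a fresh draw from $\cN(-Le_1,I)$. Run the given algorithm to obtain $\hat f$. Each input sample reaches at most one person, so this is item-level $(\eps,\delta)$-DP. By Markov's inequality, the constructed dataset can be coupled to agree with an i.i.d.\ sample from $P$ except with probability $1/15$. So $H(P,\hat f)\le h$ with probability at least $\frac23-\frac1{15}=0.6$.

In that event, Cauchy--Schwarz (with densities taken against a common dominating measure) gives
\[
\int_B|P-\hat f|\le\sqrt2\,h\,\big(2\sqrt{P(B)}+\sqrt2\,h\big)\le4h\sqrt w+2h^2\le c_0w/2 .
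\]
Hence $\|\hat f\mathbf 1_B/w-Q\|_1\le c_0$. Normalizing $\hat f\mathbf 1_B/w$ at most doubles this error, so it produces a distribution within total variation distance $c_0$ of $Q$.

Lemmas~\ref{lem:fingerprint} and~\ref{lem:location}, with $k-1$ components and one sample per person, now give $n'=\Omega((kd^2+k\log(1/\delta))/\eps)$. Since $n'=O(nmh^2)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider total variation error $\alpha$. Lemma~\ref{lem:fingerprint} gives the first two terms, and Lemma~\ref{lem:location} gives the fourth. By~\eqref{eq:hell} the learner has Hellinger error at most $\sqrt\alpha$, so Lemma~\ref{lem:dilute} gives the third.

Now consider Hellinger error $h$. Lemma~\ref{lem:dilute} gives the first term. By~\eqref{eq:hell} the learner has total variation error at most $\sqrt2\,h$, so Lemmas~\ref{lem:fingerprint} and~\ref{lem:location} give the other two.
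\end{proof}

\end{document}
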